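# The Price of Non-stationarity in Dynamic Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what non-stationarity costs when a dynamic network is searched for transient links with control of false connections. Each of $N$ Gaussian series of length $T$ is piecewise stationary, with unknown change points and unrestricted spectra. In white noise, a weak link of duration $m$ becomes detectable when its mutual information reaches $L=\log(N^2T/m)$. Allowing $K$ stationary blocks per $m$ time steps multiplies this threshold by a factor that depends on how the blocks are coupled. For independent blocks the factor is $1$, however many blocks there are. For blocks driven by common noise it is $1+K^2/m$, up to logarithms. For arbitrarily coupled blocks it is $K$. The upper bounds are attained by multi-scale procedures with finite sample familywise error control, and the lower bounds hold under explicit growth conditions on $K$.

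## 1. Introduction

Recordings from the units of a complex system are routinely summarized as a network whose links come and go. A link is usually inferred from a correlation that looks too large to be due to chance. Since Yule (1926) it has been known that independent series produce such correlations when each has temporal structure of its own. In a dynamic network that structure itself changes, and the search runs over all pairs of units, all times and all durations.

We consider a multivariate time series $(X_t(1),\dots,X_t(N))$, $t=1,\dots,T$. Kang, Ganguly and Kolaczyk (2017) model such data as a concatenation of independent, stationary, Gaussian vector autoregressive (VAR) blocks, whose coefficients define a graph $G_t$. Following Meinshausen and Bühlmann (2006), their Theorem 3.2 bounds the probability of joining two distinct connected components. The bound concerns a single interval known to be stationary and comes with no statement about power. They treat the independence of blocks as a convenience that could be partly relaxed.

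This leaves two questions. Can false connections be controlled at all time scales, without knowing the change points and without losing power? And does the independence of blocks matter?

The classical corrections for autocorrelation are asymptotic and assume stationarity (Bartlett, 1935; Haugh, 1976; Hong, 1996). For regression with arbitrary stationary Gaussian errors, Pötscher and Preinerstorfer (2018) give conditions under which size-controlling critical values exist. Harris (2020) and Yuan and Shou (2024) obtain finite sample tests by ranking a statistic among its time shifts; see also Liang et al. (2025). On $m$ observations their $p$-values are at least of order $1/m$, which is too large for a Bonferroni correction over a big network. For non-stationary series, see Wieck-Sosa et al. (2025) and Zhang (2026). To our knowledge, the guarantees available in that setting restrict the temporal dependence and do not identify the cost of the changes.

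Our main contribution is to identify this cost. Suppose any $m$ consecutive time points meet at most $K$ stationary blocks, and put $L=\log(N^2T/m)$. The information that a link of duration $m$ must carry is as follows.

| Coupling between blocks | Detection threshold |
|---|---|
| independent | $L$, for every $K$ |
| common noise | $(1+K^2/m)L$, up to powers of $\log m$ |
| arbitrary | $KL$ |

The first and third constants are sharp. Thus non-stationarity is asymptotically free over the whole model class of Kang et al., and the independence of blocks is what makes it so.

The proofs have three elements: (i) a variance estimate built from time shifts that is valid on any stationary block; (ii) an average over scales that is valid for all partitions at once; and (iii) constructions in which independent series with coupled blocks imitate a link. We borrow the idea of shifting from the papers above, the exponential form of self-normalization from de la Peña et al. (2004), and scale-dependent calibration from Dümbgen and Spokoiny (2001) and Arias-Castro et al. (2005). One lower bound adapts the contamination argument of Huber (1965).

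Section 2 describes the models and procedures, and Section 3 states their properties. Proofs are in the appendix.

## 2. Partition-based models and multi-scale inference

### 2.1 Piecewise stationary models

Let $x=(x_1,\dots,x_T)$ be a centered Gaussian vector. Suppose the time axis is partitioned into intervals, called blocks, and that on each block $B$ we have $x_t=Y^B_t$ for a stationary Gaussian sequence $Y^B$. We distinguish three nested types of series.

- **Type ind:** the sequences $Y^B$ are independent.
- **Type com:** they are jointly Gaussian and jointly stationary. An example is one noise source passed through a filter that changes between blocks, as in the piecewise models of Zhou (2013).
- **Type arb:** there is no further restriction.

Each node may have its own partition. Blocks may have length one, and their spectral measures are arbitrary. Every series in the model of Kang et al. is of type ind, whatever the lag order and the number of blocks, and even if some nodes are unobserved.

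For types com and arb we are given a bound $K_I$ on the number of blocks of any one series that meet an interval $I$. For type ind no bound is needed.

### 2.2 Network inference

We first define statistics for two sequences $x,y$ on an interval $I$. For $A\subset I$ put
$$R_j(A)=\sum_{t\in A}y_tx_{t+j},\qquad S(A)=R_0(A),\qquad W_n^{\pm}(A)=\frac1n\sum_{j=0}^{n-1}R_{\pm j}(A)^2 .$$
Fix an integer $k\ge2$. For an interval $B$, let $n=\lceil |B|/k^2\rceil$, let $B''$ be its last $n$ points, and let $B'=B\setminus B''$. Define
$$V_k(B)=\frac{k}{k-1}W_n^+(B')+k\,W_n^-(B'').$$
Since $2n-1\le|B|$, this uses only data in $B$. With maxima over intervals $B$, and an empty maximum equal to zero, set
$$M_t=\max_{t\in B\subset I}\frac{V_2(B)}{|B|},\qquad M^k_t=\max_{t\in B\subset I,\ |B|>2^k}\frac{V_k(B)}{|B|}.$$

**Independent blocks.** Let $b$ range over the $k^3$ scales $2^k,2^{k+1},\dots,2^{k+k^3-1}$. For each $b$, tile $I$ from the left by windows $H$ of length $k^2b$, and each window by cells of length $kb$. The last window and cell may be incomplete. Summing over the first points $s$ of the cells of $H$, let
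$$U_H=\sum_s\ \max_{0\le i,j<b}S\big([s+i,\,s+kb+j)\cap I\big)^2 .$$
The statistic is $Z_{\rm ind}=|S(I)|/\sqrt{V_{\rm ind}}$, where
$$V_{\rm ind}=\frac1{k^3}\sum_b\sum_H\max\Big\{U_H,\sum_{t\in H}M_t^k\Big\}+\Big(\frac{6|I|}{k}\sum_{t\in I}M_t^2\Big)^{1/2}.\tag{1}$$
Here $M^k_t$ handles long blocks and $U_H$ handles runs of short ones. The last term pays for the places where the two meet, which are rare at most scales.

**Common noise.** Tile $I$ from the left by segments of length $k$, and let $A_0$ be the union of all complete segments but the last. Set
$$Z_{\rm com}=\min_A\,|S(A)|/\sqrt{W_k^+(A)},$$
where $A$ is obtained from $A_0$ by deleting at most $2K_I$ segments. Throughout, $0/0=0$.

**Arbitrary coupling.** Set $Z_{\rm arb}=|S(I)|/\sqrt{V_{\rm arb}}$, where
$$V_{\rm arb}=K_I\Big\{\sum_{t\in I}M_t^k+\Big(2^kK_I\sum_{t\in I}M_t^2\Big)^{1/2}\Big\}.\tag{2}$$

**The scan.** Give the finitely supported rational sequences $\phi$ fixed positive weights $w_\phi$ summing to one, and let $w_k=1/\{k(k-1)\}$. Give $I=(i2^j,(i+r)2^j]$ the weight
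$$w_I=\frac{2^j}{T\,r(r+1)(d+1)(d+2)},\qquad d=\lfloor\log_2T\rfloor-j,$$
using the largest value if $I$ has several representations. Then $\sum_Iw_I\le1$. Let $\tau(\delta)\ge1$ solve $\tau e^{(1-\tau^2)/2}=\delta$.

For nodes $u\ne v$, take $x_t=X_t(v)$ and $y_t=\sum_j\phi_jX_{t+j}(u)$. Compute the statistic $Z$ of the chosen type after trimming $\max\{|j|:\phi_j\neq0\}$ points from each end of $I$. The scan *reports* $(u,v,I)$ if, for some $\phi\ne0$ and some $k$,
$$Z>\tau\big(\alpha\,w_Iw_\phi w_k/N^2\big).\tag{3}$$

### 2.3 Implementation

For given $u,v,\phi,k$, running sums give all the $V_k(B)$ in $O(T^3)$ operations. The ind and arb scans may be restricted to finite lists of pairs $(\phi,k)$ that grow slowly and eventually include every pair. They then run in polynomial time, and the results below are unchanged. The statistic $Z_{\rm com}$ involves a combinatorial minimum, and we make no computational claim for it.

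## 3. Theoretical properties

We first show that the scans control false connections. We then give upper and lower detection bounds for each type of coupling.

### 3.1 Finite sample control of the Type I error rate

Call a report $(u,v,I)$ *false* if the recordings of $u$ and $v$ on $I$ are independent.

**Theorem 3.1.** *Suppose all $N$ series are of a given type, and obey the bounds $K_I$ if the type is com or arb. For all $N$, $T$ and $\alpha\in(0,1)$, the scan of that type makes a false report with probability at most $\alpha$.*

In the model of Kang et al., two nodes that lie in different components of $G_t$ for all $t\in I$ are independent on $I$. So, with probability at least $1-\alpha$, every report of the ind scan identifies two nodes that are connected at some time in the reported interval.

### 3.2 Independent blocks

**Assumption 1.** The level $\alpha$ is fixed. The quantities $N\ge2$, $T>m$, $K$ and $\theta>0$ vary along a sequence with $m\to\infty$, $\theta\to0$ and $L=\log(N^2T/m)\to\infty$.

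**Assumption 2 (link).** On an interval of length $m$, the pair $(X(u),X(v))$ is, up to rescaling each series, a segment of a centered stationary Gaussian sequence. Its spectral densities are $f_u,f_v$ and its cross-spectral density is $\theta h$. The functions $f_u,f_v,h$ converge uniformly to bounded limits. The limits of $f_u,f_v$ are bounded away from zero, and that of $h$ is nonzero in $L^2$.

Write $\int$ for the average over the circle, with unit white noise having density $1$. The *information* of the link is
$$\mathcal I=\frac{m\theta^2}{2}\int\frac{|h|^2}{f_uf_v},$$
which is, to first order, $m$ times the mutual information rate.

A link on $I$ is *simple* if the pairs $(X_t(u),X_{t-1}(v))$, $t\in I$, are i.i.d. centered normal with correlation $\theta$ and any positive variances. This is one VAR(1) edge from $v$ to $u$. It satisfies Assumption 2 after dropping one time point, and we put $\mathcal I=m\theta^2/2$.

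A procedure *detects* a link if it reports the pair with probability tending to one, uniformly over the position of the link and over all joint laws of the data that contain it. Nothing is assumed about other nodes or other times. In our upper bounds the reported interval lies inside that of the link. Assumption 1 is in force from now on, and parts (a) below apply to any link satisfying Assumption 2.

**Theorem 3.2.** *Let $\epsilon>0$.*

*(a) If $\mathcal I\ge(1+\epsilon)L$, the ind scan detects the link.*

*(b) If $\mathcal I\le(1-\epsilon)L$, no procedure with false report probability at most $\alpha$ detects simple links. This holds even if the error bound is required only for independent unit white noises.*

Protection against every spectrum and every partition therefore costs nothing to first order. Part (b) is a standard second moment bound, and the substance of the theorem is part (a).

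### 3.3 Blocks driven by common noise

Call a procedure *com-valid* if its false report probability is at most $\alpha$ whenever all series are of type com and every interval of length $m$ meets at most $K$ blocks of each. Define *arb-valid* likewise. By Theorem 3.1, the corresponding scans with $K_I=K\lceil|I|/m\rceil$ are valid.

**Theorem 3.3.** *Suppose $KL=o(m)$.*

*(a) For every $\epsilon>0$ there is a constant $C$, depending on $\epsilon$ and the limiting spectra, such that the com scan detects the link if*
$$\mathcal I\ge\Big(1+\epsilon+C\,\frac{K^2\log^2m}{m}\Big)L .$$
*(b) There is an absolute constant $c>0$ such that no com-valid procedure detects simple links if $m\le K^2\le Nm$ and*
$$\mathcal I\le c\,\frac{K^2}{m\log^3m}\,L .$$

Together with Theorem 3.2(b), this locates a transition at $K\approx\sqrt m$. If $K\log m=o(\sqrt m)$, the threshold is still $L$, with constant one. If $K\gg\sqrt m\log^{3/2}m$, in the stated range, it is of larger order.

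### 3.4 Arbitrarily coupled blocks

**Theorem 3.4.** *Suppose $KL=o(m)$.*

*(a) If $\mathcal I\ge(1+\epsilon)KL$ for some $\epsilon>0$, the arb scan detects the link.*

*(b) Suppose also that $\log K=o(L)$ and that $2K$ divides $m$. If $\mathcal I/(KL)$ converges to a limit in $(0,1)$, no arb-valid procedure detects simple links.*

Here $K$ blocks supply only as much evidence as one of them. In particular, allowing a single change point per $m$ time steps doubles the information required.

## 4. Conclusion

The cost of non-stationarity in network discovery depends on what can be carried across a change point. Any number of changes is free when blocks are independent, about $\sqrt m$ are free when they share a noise source, and none is free under arbitrary coupling.

Several questions remain. Theorem 3.3 has a logarithmic gap. The sharp constants are asymptotic, and we have not studied their numerical accuracy. Finally, a switching autoregression that carries its state across change points has transients that are not stationary within blocks, and it requires a separate analysis.

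## Appendix

### A.1 Proof of Theorem 3.1

Let $S$ be a linear form and $V$ a nonnegative quadratic form in a centered Gaussian vector. Say that $V$ *normalizes* $S$ if $\mathbb E\exp(\lambda S-\lambda^2V/2)\le1$ for all real $\lambda$.

**Lemma A.1.**

*(a) If $(R_j)$ is centered, stationary and Gaussian, then $n^{-1}\sum_{j=0}^{n-1}R_j^2$ normalizes $R_0$. In particular, $S^2$ normalizes $S$.*

*(b) Suppose $V_i$ normalizes $S_i$ for each $i$. If $\pi_i>0$ and $\sum\pi_i\le1$, then $\sum V_i/\pi_i$ normalizes $\sum S_i$. If the pairs $(S_i,V_i)$ are independent, so does $\sum V_i$. An average of normalizers of $S$ normalizes $S$.*

*(c) If $V$ normalizes $S$ and $\tau>1$, then $\mathbb P(S^2>\tau^2V)\le\tau e^{(1-\tau^2)/2}$.*

*Proof.* (a) Let $\Sigma_j$ be the covariance matrix of $j$ consecutive terms. Put $s=\lambda^2/n$, $D_j=\det(\mathrm{Id}+s\Sigma_j)$, $D_0=1$ and $r_j=D_j/D_{j-1}$. The matrices $\mathrm{Id}+s\Sigma_j$ are the covariance matrices of a stationary sequence, and $r_j$ is its prediction variance given $j-1$ past terms. Hence $r_1\ge\dots\ge r_n$ and $D_n\ge r_n^n$.

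By Cramer's rule, the first diagonal entry of $s\Sigma_n(\mathrm{Id}+s\Sigma_n)^{-1}$ is $1-1/r_n$. Gaussian integration shows that the expectation in question equals
$$D_n^{-1/2}\exp\{\tfrac n2(1-1/r_n)\}.$$
This is at most one because $1-1/r\le\log r$.

(b) Apply Hölder's inequality with $\lambda_i=\lambda/\pi_i$, independence, and convexity of the exponential, respectively.

(c) Write $S=a^\top\xi$ and $V=\xi^\top Q\xi$, with $\xi$ standard normal. Put $D(s)=\det(\mathrm{Id}+sQ)$ and $w(s)=s\,a^\top(\mathrm{Id}+sQ)^{-1}a$. The hypothesis says that $w(s)\le\log D(s)$ for $s\ge0$. Whenever $w(s)<\tau^2$,
$$\mathbb P(S^2>\tau^2V)\le\mathbb E\,e^{s(S^2/\tau^2-V)/2}=D(s)^{-1/2}\{1-w(s)/\tau^2\}^{-1/2}.$$
If $w$ takes the value $\tau^2-1$, the claim follows. Otherwise $w<\tau^2-1$ everywhere, by continuity, and the bound is at most $\tau D(s)^{-1/2}$. This tends to zero as $s\to\infty$ unless $Q=0$, in which case $a=0$. ∎

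Fix $u,v,I,\phi,k$ with $u$ and $v$ independent on $I$, and condition on $y$. Write $I$ for the trimmed interval and restrict the partition of $x$ to it. By Lemma A.1(a,b), $V_k(B)$ and $V_2(B)$ normalize $S(B)$ on every block $B$. It suffices to prove $\mathbb P\{Z>\tau(\delta)\}\le\delta$, since the weights in (3) then give the theorem by a union bound.

*Type arb.* Use $V_k(B)$ for blocks longer than $2^k$ and $V_2(B)$ for the others, with $\pi_B=1/K_I$. The shorter blocks cover at most $2^kK_I$ points. By Cauchy–Schwarz, the resulting normalizer of $S(I)$ is at most (2). Apply Lemma A.1(c).

*Type com.* Delete each segment $J$ for which $J+\{0,\dots,k-1\}$ is not inside one block. Each change point deletes at most two segments. For the remaining set $A$ and $0\le j<k$,
$$R_j(A)=\sum_{t\in A}y_t\,Y^{B(t)}_{t+j},$$
where $B(t)$ is the block containing $t$. The right side is stationary in $j$. Lemma A.1(a,c) applies to this $A$, and hence bounds the minimum.

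*Type ind.* Fix a scale $b$. Call a block *long* if $|B|>b$ and *short* otherwise, and let $n_b$ count the long blocks. Call a window *fragmented* if it meets only short blocks, and *mixed* if it meets both kinds. Group the blocks, and choose normalizers, as follows.

1. Each long block stands alone, with normalizer $V_k(B)$.
2. Each short block that begins in a mixed window stands alone, with normalizer $V_2(B)$.
3. For each cell of a fragmented window, the blocks beginning in that cell form one set $Q$, with normalizer $S(Q)^2$.

Every block is used once and the groups are independent. The sum $V^{(b)}$ of these normalizers therefore normalizes $S(I)$.

Each nonempty $Q$ is one of the intervals in the definition of $U_H$, and long blocks avoid fragmented windows. If $A_b$ is the union of the blocks in item 2, then
$$V^{(b)}\le\sum_H\max\Big\{U_H,\sum_{t\in H}M^k_t\Big\}+\Big(|A_b|\sum_tM_t^2\Big)^{1/2}.$$
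A mixed window contains an endpoint of a long block, so $|A_b|\le2n_b(k^2b+b)\le3k^2bn_b$. Because the scales are dyadic,
$$\sum_b b\,n_b=\sum_B\ \sum_{b<|B|}b\le2|I|.$$
Thus the average of $|A_b|$ over the $k^3$ scales is at most $6|I|/k$. By concavity of the square root, the average of the $V^{(b)}$ is at most (1). That average normalizes $S(I)$, and Lemma A.1(c) finishes the proof. ∎

### A.2 Moment bounds under a link

Fix a small $\epsilon_0>0$. For a filter with transfer function $\hat\phi$, put
$$\mu=\mathbb E\,y_tx_t=\theta\int\hat\phi h,\qquad \sigma^2=\lim\int|\hat\phi|^2f_uf_v,\qquad \rho^2=\sum_j(\mathbb E\,y_tx_{t+j})^2 .$$
Choose a rational $\phi$ with $\hat\phi$ close in $L^2$ to the limit of $\bar h/(f_uf_v)$. Choose $2^j\in(\epsilon_0m/16,\epsilon_0m/8]$, and take the largest subinterval of the link with endpoints in $2^j\mathbb Z$. Its weight satisfies $\log(N^2/w_I)\le L+O(\log L)$.

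In the proofs of parts (a), $I$ and $m$ denote this interval, after trimming, and its length. The quantities $L$ and $\mathcal I$ keep their values. Eventually
$$m\mu^2/\sigma^2\ge2(1-\epsilon_0)\mathcal I,\qquad \rho\le C|\mu|\to0,\qquad \tau^2\le(2+o(1))L,\tag{4}$$
where $\tau$ is the threshold in (3) for any $k=O(L)$. Constants $C$ may depend on $\phi$ and the spectra. We write $\epsilon_k$ for quantities tending to zero as $k\to\infty$, and take $o(1)$ at fixed $k$ unless stated otherwise.

Let $\gamma_x,\gamma_y$ be the autocovariances. For $|A|=a$, put $\sigma_A^2=a^{-1}\sum_{s,t\in A}\gamma_x(s-t)\gamma_y(s-t)$. The autocovariances converge in $\ell^2$. Hence $\sigma_A^2\le C$, and $\sigma_A^2\le\sigma^2+\epsilon_a+o(1)$ uniformly over intervals $A$. The Gaussian fourth moment formula gives $\operatorname{Var}R_j(A)\le a(\sigma_A^2+\rho^2)$, so
$$\mathbb E\,W_n^\pm(A)\le a^2\rho^2/n+a(\sigma_A^2+\rho^2).\tag{5}$$

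The covariance matrix of $(x,y)$ has bounded operator norm. The Gaussian gradient inequality (Pisier, 1986, Theorem 2.2) therefore gives, for locally Lipschitz $F$ and $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\big\||\nabla F|\big\|_q .\tag{6}$$

**Lemma A.2.** *If $A$ is covered by $r$ disjoint intervals of length $n$, then $F=\sqrt{W_n^\pm(A)}$ satisfies*
$$\|F-\mathbb EF\|_q\le C\big(\sqrt{qr\log 2n}+q\big).$$

*Proof.* Consider $W^+$; the other case is symmetric. We have $F=\max_{|w|=1}n^{-1/2}\sum_jw_jR_j(A)$. Let $J$ run over the pieces of $A$ in the covering, and put $J^+=J+\{0,\dots,n-1\}$. Each point lies in at most two of the sets $J^+$. The gradients in $x$ and $y$ are convolutions with the maximizing $w$, so Parseval's identity gives
$$|\nabla F|^2\le\Gamma^2:=\frac1n\sum_J\Big(\|\widehat{x1_{J^+}}\|_\infty^2+2\|\widehat{y1_J}\|_\infty^2\Big).$$
By Bernstein's inequality for trigonometric polynomials, each supremum is at most twice a maximum over $O(n)$ frequencies. Each value is complex Gaussian with variance at most $Cn$, so $\mathbb E\Gamma^2\le Cr\log2n$. Also $\Gamma$ is $2$-Lipschitz, so (6) gives $\|\Gamma\|_q\le C(\sqrt{r\log2n}+\sqrt q)$. Now apply (6) to $F$. ∎

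**Lemma A.3.** *Uniformly over $t$, the scales $b$ and the complete windows $H$,*
$$\mathbb EM_t^2\le C,\qquad \mathbb E(M_t^k-\sigma^2)_++\mathbb E(U_H/|H|-\sigma^2)_+\le\epsilon_k+o(1).$$

*Proof.* Let $|B|=\ell$. By (5),
$$\mathbb EV_k(B)/\ell\le\tfrac k{k-1}\{\sigma_{B'}^2+(k^2+1)\rho^2\}+Ckn/\ell ,$$
where the first term is absent if $B'$ is empty. This is bounded when $k=2$. If $\ell>2^k$, then $|B'|\ge\ell/2$ and $kn/\ell\le1/k+k2^{-k}$, so it is at most $\sigma^2+\epsilon_k+o(1)$.

Lemma A.2, with $q=8$ and $r\le k^2$, gives
$$\sqrt{V_k(B)/\ell}\le\sqrt{\mathbb EV_k(B)/\ell}+\Delta_B,\qquad \mathbb E\Delta_B^8\le Ck^8\ell^{-4}\log^42\ell .$$
At most $\ell$ intervals of length $\ell$ contain $t$. Summing over them,
$$\mathbb E\max_{B\ni t,\ |B|>\ell_0}\Delta_B^8\le Ck^8/(\ell_0+1).$$
Taking $(k,\ell_0)=(2,0)$ proves the claim for $M_t$. Taking $\ell_0=2^k$ proves it for $M_t^k$.

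For $U_H$, let $F^2=\sum_JS(J)^2$, summed over the $k$ cells of $H$. By (5) with $n=1$, $\mathbb EF^2\le|H|(\sigma^2+\epsilon_k+o(1))$. Moreover $|\nabla F|^2\le\max_J(|x_J|^2+|y_J|^2)$, whose mean is at most $C\sqrt k\cdot kb$. Hence $\operatorname{Var}F\le C|H|/\sqrt k$, by (6).

It remains to move the cell endpoints. A centered sum over $a$ points is a Gaussian quadratic form, so its $L^4$ norm is at most $C\sqrt a$. Dyadic decomposition gives
$$\Big\|\max_{i<b}|S([s,s+i))|\Big\|_4\le C\sum_{j\ge0}2^{j/4}\sqrt{b2^{-j}}+b|\mu|\le C\sqrt b+o(1).$$
Therefore $\sqrt{U_H}\le F+\Delta$, with $\mathbb E\Delta^2\le Ckb+o(1)=C|H|/k+o(1)$. The claim follows. ∎

### A.3 Proof of Theorem 3.2

*Part (a).* The incomplete windows contribute $O(1)$ to $\mathbb EV_{\rm ind}$ at fixed $k$. The last term of (1) has mean at most $Cm/\sqrt k$. Lemma A.3 therefore gives
$$\mathbb E(V_{\rm ind}/m-\sigma^2)_+\le\epsilon_k+o(1).$$
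Thus $V_{\rm ind}\le(1+\epsilon_0)\sigma^2m$, except with probability $\epsilon_k/(\epsilon_0\sigma^2)+o(1)$. Since $m\mu^2\to\infty$, we also have $S(I)=m\mu(1+o_P(1))$. For $\epsilon_0$ small relative to $\epsilon$, (4) now implies (3), outside an event of that probability. The scan uses every $k$, so its failure probability tends to zero.

*Common setup for the lower bounds.* Take disjoint sets of nodes $\mathcal U,\mathcal U'$, each of size $\lfloor N/2\rfloor$. Take $\max(1,\lfloor T/(3m)\rfloor)$ intervals of length $m$ in $\{2,\dots,T\}$, separated by gaps of at least $2m$, and call them *stretches*. Relabel time by one step for the nodes in $\mathcal U'$, so that a simple link consists of $m$ i.i.d. simultaneous pairs. A *site* is a triple consisting of $u\in\mathcal U$, $v\in\mathcal U'$ and a stretch. The number of sites is at least a constant times $e^L$. Any data not specified below are independent unit white noise.

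*Part (b).* Let $\Lambda_i$ be the likelihood ratio, against white noise, of a simple link with unit variances at site $i$. The link preserves the law of each single series. Hence $\mathbb E_0\Lambda_i\Lambda_j=1$ for $i\ne j$, by conditioning on any shared series.

Under the link, $\log\Lambda_i$ has mean $(1+o(1))\mathcal I$ and variance $2\mathcal I$. So $\Lambda_i'=\Lambda_i1\{\log\Lambda_i\le(1-\epsilon/2)L\}$ satisfies $\mathbb E_0\Lambda_i'\to1$. The average of the $\Lambda'_i$ has second moment at most $1+Ce^{-\epsilon L/2}$. It follows that the average of the $\Lambda_i$ tends to $1$ in $L^1$. The probability of any report, averaged over the sites, is then at most $\alpha+o(1)$. ∎

### A.4 Proof of Theorem 3.3

*Part (a).* Use segments of length $n=\lceil \omega L\rceil$, where $\omega$ is a large constant, and write $W=W_n^+$. Then $Kn=o(m)$. By (5) and Lemma A.2,
$$S(A_0)=m\mu(1+o_P(1)),\qquad \sqrt{W(A_0)}\le\sigma\sqrt m\,(1+o_P(1))+m\rho/\sqrt n .$$

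Let $A'$ be a union of at most $2K$ segments. Centered Gaussian quadratic forms have sub-exponential tails. So, with probability tending to one, every segment $J$ has $|S(J)|\le n|\mu|+C\sqrt n\log m$, and then
$$|S(A')|\le2Kn|\mu|+CK\sqrt n\log m .$$
There are at most $m^{2K}$ sets $A'$. Apply (5), Lemma A.2 with $q=3K\log m$, and Markov's inequality. With probability at least $1-m^{-K}$, all of these sets satisfy
$$\sqrt{W(A')}\le C\sqrt{Kn}+2K\sqrt n\,\rho+CK\log m .$$

For $A=A_0\setminus A'$ we have $|S(A)|\ge|S(A_0)|-|S(A')|$ and $\sqrt{W(A)}\le\sqrt{W(A_0)}+\sqrt{W(A')}$. Using (4), we conclude that $Z_{\rm com}>\tau$ with probability tending to one, provided
$$(1-\epsilon_0-C\omega^{-1/2})\,m|\mu|\ge\sigma\sqrt{2Lm}+CK\sqrt{\omega L}\,\log m .$$
Choose $\epsilon_0$ small and then $\omega$ large. By (4), this inequality follows from the hypothesis on $\mathcal I$.

For the remaining lower bounds we use the following observation.

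**Lemma A.4.** *Suppose the data are generated from a random design $D$, latent variables $\xi$ and further noise, all independent. Suppose that:*

*(i) given $D$, the $N$ series are independent and belong to the null class;*

*(ii) with probability tending to one, $\xi$ is such that at some site the law of the data given $\xi$ is within $o(1)$ in total variation of a simple link of correlation $\theta$.*

*Then no procedure valid over the null class detects these links.*

*Proof.* By (i), a valid procedure makes a report with probability at most $\alpha$. Fix $\xi$ as in (ii), and replace the data at that site by a maximally coupled exact link. The resulting joint law contains the link and is within $o(1)$ of the law given $\xi$. A detecting procedure would therefore make a report with probability tending to one. ∎

*Part (b).* Constants in this part are absolute. Put
$$\kappa=\frac{K^2}m,\qquad \eta=\frac1{\sqrt\kappa L^2},\qquad n=\Big\lfloor\frac{L}{3\log(\sqrt\kappa L^3)}\Big\rfloor,\qquad \beta=\frac{Kn}{20m}.$$
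Since $1\le\kappa\le N\le e^{L/2}$, eventually $1\le n\le L\le Cn\log m$, and $\beta\to0$. The hypothesis on $\mathcal I$ gives $\theta\sqrt n\log m\le C\sqrt c\,\beta$.

Let $P_\theta$ be the law of $n$ i.i.d. normal pairs with unit variances and correlation $\theta$. Under $P_0$, the log-likelihood ratio $\log(dP_\theta/dP_0)$ has mean at least $-Cn\theta^2$. Its $n$ centered summands have sub-exponential norm at most $C\theta$. For small $c$, Bernstein's inequality shows that it is below $-\beta$ with probability at most $m^{-2}$. Hence the signed measure
$$\nu=P_\theta-(1-\beta)P_0$$
has negative part of mass at most $m^{-2}$. Its positive part $\nu_+$ has mass $\beta'\le\beta+m^{-2}$.

*The null.* Treat the stretches independently. Cover a stretch by $\lceil m/n\rceil$ segments of length $n$, discarding any excess at the end. Mark each segment independently with probability $\beta'$. For each marked segment $J$, draw $(a_J,a'_J)\in\mathbb R^n\times\mathbb R^n$ from $\nu_+/\beta'$. The marks and these vectors form $D$.

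Give each node an independent standard normal vector $\xi_u$ indexed by $\mathbb Z/n\mathbb Z$. On a marked segment set
$$X_J(u)=a_J*\xi_u\quad(u\in\mathcal U),\qquad X_J(v)=a'_J*\xi_v\quad(v\in\mathcal U'),$$
where $*$ is circular convolution. The periodic extension of $\xi_u$ is stationary, and each marked block is a time-invariant filter of it. Given $D$, the series are thus independent and of type com.

If a stretch has more than $K/5$ marks, erase them. The expected number of marks is at most $K/10+o(1)$ and $K\to\infty$, so this changes the law on that stretch by $o(1)$. Every interval of length $m$ now meets at most $K$ blocks, which proves (i).

*The imitation.* Call a node *good* in a stretch if $\|\xi_u-(1,0,\dots,0)\|_\infty\le\eta$. This has probability
$$\pi\ge(0.4\,\eta)^n\ge e^{-L/3}.$$
Along subsequences with $N\pi\to\infty$, the first stretch has good nodes in both $\mathcal U$ and $\mathcal U'$ with probability tending to one. Along those with $N\pi$ bounded, each stretch does so with probability at least a constant times $N^2\pi^2$, and $N^2\pi^2T/m\ge e^{L/3}$. In either case, with probability tending to one some site has two good nodes.

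Fix such a site and condition on $\xi$. Before erasure, its segments are i.i.d. with law $Q=(1-\beta')P_0+g_*\nu_+$. Here $g$ is the pair of convolutions, and $\|g-\mathrm{Id}\|_F\le\sqrt2\,n\eta\to0$. We have
$$Q-P_\theta=(g_*\nu-\nu)+e,\qquad \|e\|_1\le2m^{-2}.$$

For a symmetric matrix $A$, let $\Lambda_A$ be the density of $N(0,\mathrm{Id}+A)$ relative to $P_0$. Then
$$\langle\Lambda_A,\Lambda_B\rangle_{L^2(P_0)}=\det(\mathrm{Id}-AB)^{-1/2}=\exp\sum_{j\ge1}\frac{\operatorname{tr}\{(AB)^j\}}{2j}.$$
This kernel is analytic and bounded, independently of dimension, on the complex Frobenius ball of radius $3/4$. By Cauchy's estimates, $A\mapsto\Lambda_A$ has bounded first and second derivatives in $L^2(P_0)$ on the ball of radius $1/2$. Now
$$g_*\nu-\nu=\beta(g_*P_0-P_0)+\{(g_*P_\theta-g_*P_0)-(P_\theta-P_0)\}$$
consists of a first difference and a mixed second difference. Its density therefore has $L^2(P_0)$ norm at most $C(\beta+\theta\sqrt n)\,n\eta\le C\beta n\eta$.

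For densities satisfying $q-p=d+e$, we have
$$(\sqrt q-\sqrt p)^2\le\min\{(d+e)^2/q,\ |d+e|\}\le4d^2/q+2|e|.$$
Since $Q\ge P_0/2$, the squared Hellinger distance between $Q$ and $P_\theta$ is at most $C\beta^2n^2\eta^2+4m^{-2}$. Summing over the segments gives
$$C\kappa n^3\eta^2+C/m\le C/L+C/m\to0.$$
This proves (ii), and Lemma A.4 applies. ∎

### A.5 Proof of Theorem 3.4

*Part (a).* Since $K=o(m)$, Lemma A.3 gives $\mathbb E\{V_{\rm arb}/(Km)-\sigma^2\}_+\le\epsilon_k+o(1)$. Conclude as in Theorem 3.2(a).

*Part (b).* Theorem 3.2(b) covers $K=1$, so let $K\ge2$. Put $n=m/K$ and identify $\mathbb R^n$ with $\mathbb C^{n/2}$. By hypothesis, $n\theta^2/2\sim\lambda L$ for some $\lambda\in(0,1)$. Choose $\epsilon\in(0,1)$ with $(1+2\epsilon)^2\lambda<1$, and put
$$r=(1+2\epsilon)\theta,\qquad \eta=1/(KL^2).$$

*The null.* Treat the stretches independently, and split each into $K$ blocks of length $n$. For each block $B$, draw a pair of vectors from $P_\theta$. Keep only their norms $a_B,a_B'$ and the cosine $z_B$ of the angle between them. Let $\varphi_B=\arccos(z_B/r)$ if $|z_B|\le r$, and $\varphi_B=0$ otherwise. Draw also an independent Haar matrix $O_B\in O(n)$. These quantities form $D$.

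Give each node a standard normal vector $\xi_u\in\mathbb R^n$, and set
$$X_B(u)=a_BO_B\xi_u\quad(u\in\mathcal U),\qquad X_B(v)=a'_BO_B(e^{i\varphi_B}\xi_v)\quad(v\in\mathcal U').$$
Given $D$, the series are independent and Gaussian, and each block is white noise. Extend the first and last blocks of each stretch by independent white noise of the same variance, up to the middle of the adjacent gap or the end of the record. Every interval of length $m$ then meets at most $K$ blocks. This proves (i) of Lemma A.4.

*The imitation.* At a site, let $\zeta=\xi_u^*\xi_v/(|\xi_u||\xi_v|)\in\mathbb C$. Given either vector, $\zeta$ has density $\pi^{-1}(n/2-1)(1-|\zeta|^2)^{n/2-2}$ on the unit disc. The events $\{|\zeta-r|\le\eta r\}$ at different sites are therefore pairwise independent. Since $\log K=o(L)$, each has probability
$$\exp\{-(1+2\epsilon)^2\lambda L+o(L)\}.$$
By Chebyshev's inequality, one of them occurs with probability tending to one.

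Fix such a site, condition on $\xi$, and divide the two series by $|\xi_u|$ and $|\xi_v|$. The pairs of blocks are i.i.d. and invariant under simultaneous orthogonal transformations. They have norms $(a_B,a_B')$ and cosine $g(z_B)$, where for $|z|\le r$
$$g(z)=\operatorname{Re}\big(\zeta e^{i\arccos(z/r)}\big).$$
The law $P_\theta$ has the same invariance. It thus suffices to compare the laws of $(a,a',g(z))$ and $(a,a',z)$.

By Bernstein's inequality, the event
$$E=\{aa'\le2n,\ |z|\le(1+\epsilon)\theta\}$$
fails with probability at most $Ce^{-c_\epsilon n\theta^2}=o(1/K)$. On $E$ we have $|g(z)-z|\le\eta r$ and $|g'(z)-1|\le C_\epsilon\eta$. The density of $z$ given $(a,a')$ is
$$p(z)\propto(1-z^2)^{(n-3)/2}\exp\{\theta aa'z/(1-\theta^2)\}.$$
Its logarithm has derivative $O(n\theta)$ when $aa'\le2n$ and $|z|\le r$. Hence, on $E$,
$$p(z)/g'(z)\le(1+C_\epsilon\eta L)\,p(g(z)).$$
The total variation distance for one block is therefore at most $o(1/K)+C_\epsilon\eta L$. For all $K$ blocks it is at most $o(1)+C_\epsilon/L$, which tends to zero. This proves (ii), and Lemma A.4 completes the proof. ∎
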